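# A Short Proof of Equilibrium Selection in Potential Games with Noisy Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Log-linear learning steers the players of a potential game towards a global maximiser of the potential. Leslie and Marden showed that a sampled, payoff-based version keeps this property when players see only noisy rewards. Their proof reduces to a theorem of Marden and Shamma, which in turn rests on the theory of resistance trees. We give a short proof that needs neither. The balance of probability flow across a cut forces the stationary distribution to be asymptotically the Gibbs distribution, and one Taylor expansion deals with the noise. The same argument gives a sharp threshold for the exploration exponent.**

## I. Introduction

Many distributed optimisation problems can be posed as potential games in which the potential is the system objective [2], [10]. One then wants a learning rule that selects a global maximiser of the potential. Log-linear learning (LLL) does so for a transparent reason: it is reversible, and its stationary distribution is the Gibbs distribution [3].

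Reversibility is lost when players experiment independently and respond only to their own payoffs. Marden and Shamma [8] proved that potential maximisers are nevertheless selected if experiments are rare enough. Leslie and Marden [5, Prop. 2] extended this to noisy rewards of finite variance, and theirs is the theorem we reprove.

The only earlier proof we know has three layers. Young's theorem [13] characterises stochastic stability by spanning trees of minimum resistance. Marden and Shamma analyse these trees for the noise-free algorithm. Leslie and Marden then use truncation, Chebyshev's inequality and the mean value theorem to show that sampling preserves every resistance. Later treatments of noise, for rules in which one player revises at a time, use resistances again [1] or perturbation bounds derived from log-Sobolev inequalities [7].

In this paper we replace all three layers. We sort the joint actions by the ratio of their stationary probability to their Gibbs probability, and cut the sorted list at any point. The flows across the cut must balance, which forces the two ratios next to the cut to be nearly equal. Hence all the ratios tend to one. The noise has mean zero, so it enters only at second order. No trees, resistances or perturbation theorems are needed.

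Several ingredients are borrowed. Baseline actions appear in [9], and the cut identity is classical [4]. Sorting states by a ratio of probabilities is familiar from conductance bounds on mixing times [6]. The idea of controlling the *relative* error in the acceptance probabilities comes from [5]. The robustness of stationary distributions to small relative errors is known from O'Cinneide [11] and from Solan and Vieille [12], who also work with flows across cuts. We use no result from these sources without proof.

## II. Problem setting and algorithm

There are $n$ players. Player $i$ has a finite action set $\mathcal A_i$ and a utility $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Two joint actions are *$i$-neighbours* if they differ in coordinate $i$ and nowhere else. The game has a potential $\phi$, meaning that
$$U_i(a')-U_i(a)=\phi(a')-\phi(a)$$
for all $i$ and all $i$-neighbours $a,a'$. Let $\Delta_{\max}$ be any upper bound on the absolute values of these differences, and put
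$$M=|\mathcal A|,\qquad D=\max\phi-\min\phi,\qquad \mathcal A^*=\operatorname{argmax}\phi .$$

*Assumption (Noisy rewards):* Whenever $a$ is played, player $i$ receives $U_i(a)+\xi_i$. Here $\xi_i$ is a fresh, independent draw from a distribution determined by $i$ and $a$, with mean $0$ and finite variance. We write $V$ for the largest of these variances.

The learning rule is Algorithm 2 of [5], with the coin tosses made explicit. Let $\sigma(u)=1/(1+e^{-u})$.

**Algorithm 1** Sampled payoff-based LLL [5]

The parameters are $\tau$, $\omega$ and $N$. Initially $x(0)=0$ and $a(0)$ is arbitrary. In each block $t\ge1$, each player $i$ independently does the following.

1. Toss a coin that shows heads with probability $\omega$.
2. If $x_i(t-1)=0$: on heads, *experiment* by setting $x_i(t)=1$ and drawing $a_i(t)$ uniformly from $\mathcal A_i$; on tails, set $x_i(t)=0$ and $a_i(t)=a_i(t-1)$.
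3. If $x_i(t-1)=1$: ignore the coin and set $x_i(t)=0$. With probability $\sigma(\hat\Delta_i(t-1)/\tau)$, *accept* by setting $a_i(t)=a_i(t-1)$. Otherwise set $a_i(t)=a_i(t-2)$.
4. Play $a_i(t-1)$ for $N$ rounds and then $a_i(t)$ for $N$ rounds. Let $\hat\Delta_i(t)$ be the second average reward minus the first.

The triple $z(t)=[a(t-1),a(t),x(t)]$ is a finite Markov chain. Let $\pi$ be any stationary distribution of it. With $\omega$ and $N$ given as functions of $\tau$, a state $z$ is *stochastically stable* if $\pi(z)$ does not tend to $0$ as $\tau\to0$. We will compare $\pi$ with the Gibbs distribution
$$\mu(a)=\frac{e^{\phi(a)/\tau}}{\sum_{a'}e^{\phi(a')/\tau}}\ \ge\ \frac{e^{-D/\tau}}{M}.$$

All limits are taken as $\tau\to0$ with the game fixed. Since $\mathcal A$ is finite, the $o(\cdot)$ and $O(\cdot)$ terms are uniform over joint actions and sets of joint actions.

## III. Convergence when acceptance is nearly logistic

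For $i$-neighbours $a,a'$, let $k(a,a')$ be the probability, averaged over the noise, that player $i$ accepts after experimenting in a block with $a(t-1)=a$ and $a(t)=a'$. Without noise this is $\sigma((\phi(a')-\phi(a))/\tau)=\mu(a')/(\mu(a)+\mu(a'))$. In this section we assume only that
$$k(a,a')=(1+o(1))\,\frac{\mu(a')}{\mu(a)+\mu(a')}\quad\text{for all neighbours }a,a'. \tag{1}$$

*Proposition 1:* Let the players of a finite potential game follow Algorithm 1 with $\omega=e^{-m/\tau}$, where $m>D$. If (1) holds, then $\pi([a,a,0])/\mu(a)\to1$ for every $a\in\mathcal A$.

*Proof:* Start the chain from $\pi$ and fix $t\ge2$. Define the *baseline* $b(t)$ by undoing any experiments in progress:
$$b_i(t)=\begin{cases}a_i(t)&\text{if }x_i(t)=0,\\ a_i(t-1)&\text{if }x_i(t)=1.\end{cases}$$
This is a function of $z(t)$, so its law does not depend on $t$. Put
$$p(a)=\mathbb P(b(t)=a),\qquad h(a)=\frac{p(a)}{\mu(a)},\qquad F(a,a')=\mathbb P\big(b(t)=a,\ b(t+1)=a'\big).$$
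The events $b(t)=a$ and $z(t)=[a,a,0]$ coincide unless someone experiments in block $t-1$ or $t$. Thus $\pi([a,a,0])=p(a)+O(\omega)$. Since $m>D$ we have $\omega=o(\min\mu)$, so it suffices to show that $h(a)\to1$.

*The flows.* Let $a\ne a'$. A player's baseline can change between $t$ and $t+1$ only if that player experiments in block $t$. The $2n$ coins of blocks $t-1$ and $t$ show two or more heads with probability $O(\omega^2)$. Up to this error, we may therefore compute $F(a,a')$ by counting only the outcomes in which nobody experiments in block $t-1$ and exactly one player experiments in block $t$.

In those outcomes $b(t)=a(t-1)$, and at most one coordinate of the baseline changes. Hence $F(a,a')=O(\omega^2)$ if $a,a'$ are not neighbours, while for $i$-neighbours
$$F(a,a')=\mathbb P\big(b(t-1)=a,\ x(t-1)=0\big)\,\frac{\omega(1-\omega)^{n-1}}{|\mathcal A_i|}\,k(a,a')+O(\omega^2).$$
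The first factor is $p(a)+O(\omega)$. Using (1), we obtain in both cases
$$F(a,a')/\omega=(1+o(1))\,h(a)\,c(a,a')+O(\omega), \tag{2}$$
where
$$c(a,a')=\frac1{|\mathcal A_i|}\cdot\frac{\mu(a)\mu(a')}{\mu(a)+\mu(a')}$$
for $i$-neighbours and $c(a,a')=0$ for non-neighbours. Note that $c$ is symmetric, and is at least $\min\mu/(2M)$ on neighbours.

*The cuts.* For every $S\subseteq\mathcal A$,
$$\sum_{a\in S,\,a'\notin S}F(a,a')=\sum_{a\in S,\,a'\notin S}F(a',a), \tag{3}$$
because both sides equal $p(S)-\mathbb P(b(t)\in S,\ b(t+1)\in S)$.

For each $\tau$, list the joint actions so that their values of $h$ are $h_1\ge\dots\ge h_M$. For $1\le r<M$, let $S$ consist of the first $r$ of them, and let $C=\sum_{a\in S,\,a'\notin S}c(a,a')$. Any two joint actions are joined by a path of neighbours, so some pair of neighbours crosses the cut. Hence $C\ge\min\mu/(2M)$, and $\omega/C\to0$.

We have $h\ge h_r$ on $S$ and $h\le h_{r+1}$ off $S$. Substituting (2) into (3) therefore gives
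$$(1-o(1))\,h_r\,C\le(1+o(1))\,h_{r+1}\,C+O(\omega),$$
and so $h_r\le(1+o(1))h_{r+1}+o(1)$. Chaining these $M-1$ inequalities yields
$$h_1\le(1+o(1))\,h_M+o(1).$$
But $h_M\le1\le h_1$, since $p$ and $\mu$ both sum to one. Therefore $h_1$ and $h_M$ both tend to $1$. ∎

## IV. Sampled rewards give nearly logistic acceptance

We now verify (1) for noisy rewards. The result is Proposition 2 of [5] under the same hypotheses, with the requirement that $m$ be sufficiently large made explicit and the limit identified.

*Proposition 2:* Let the players of a finite potential game receive noisy rewards and follow Algorithm 1 with $\omega=e^{-m/\tau}$ and
$$N\ge\frac{g(\tau)\,(1+e^{\Delta_{\max}/\tau})}{f(\tau)^2\,\tau^2}, \tag{4}$$
where $f(\tau)\to0$ and $g(\tau)\to\infty$ as $\tau\to0$. If $m>D$, then the stochastically stable states are exactly the states $[a,a,0]$ with $a\in\mathcal A^*$, and each has limiting probability $1/|\mathcal A^*|$.

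*Proof:* Fix $i$-neighbours $a,a'$ and put $u=(\phi(a')-\phi(a))/\tau$. Then $k(a,a')=\mathbb E\,\sigma(u+Y)$, where $Y$ is the estimation error in $\hat\Delta_i$ divided by $\tau$. By the noise assumption, $\mathbb EY=0$ and $\mathbb EY^2\le2V/(N\tau^2)$.

Since $|\sigma''|=|\sigma(1-\sigma)(1-2\sigma)|\le1$, Taylor's theorem gives
$$|\sigma(u+Y)-\sigma(u)-\sigma'(u)Y|\le Y^2/2.$$
Take expectations, so that the linear term vanishes, and divide by $\sigma(u)\ge(1+e^{\Delta_{\max}/\tau})^{-1}$. By (4),
$$\left|\frac{k(a,a')}{\sigma(u)}-1\right|\le\frac{V(1+e^{\Delta_{\max}/\tau})}{N\tau^2}\le\frac{Vf(\tau)^2}{g(\tau)}\to0.$$
This is (1), so Proposition 1 applies. For $a\in\mathcal A^*$ we have $\mu(a)\to1/|\mathcal A^*|$, and hence $\pi([a,a,0])\to1/|\mathcal A^*|$. These limits sum to one, so the probability of every other state tends to $0$. ∎

The proof is now complete. The following remark shows that its threshold cannot be lowered.

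*Remark:* For any $0<m<D$, selection fails in some game whose potential has range $D$. Choose $d\in(m,D)$, and take two players with actions $\{0,1\}$ and no noise. Let $\phi(0,0)=D$, $\phi(1,1)=d$ and $\phi=0$ elsewhere, and let $U_i(a)=\phi(a)+Da_j$, where $j$ is the other player.

Suppose that $p(0,0)\to1$. Both players prefer $(1,1)$ to $(0,0)$, so simultaneous experiments give a flow into $(1,1)$ of at least $(1/4-o(1))\omega^2$. In the flow out of $(1,1)$, the single-experiment outcomes counted in Section III contribute $O(\omega e^{-d/\tau})=o(\omega^2)$. Every other exit needs two heads in blocks $t-1$ and $t$. It also needs $b(t-1)\ne(0,0)$, because nobody experiments in block $t$ if both baselines have just changed. Since $b(t-1)$ is independent of those coins, such exits contribute $O(\omega^2)(1-p(0,0))=o(\omega^2)$. This contradicts (3) with $S=\{(1,1)\}$.

## V. Conclusion

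We have derived the theorem of Leslie and Marden from three elementary facts: two nearby experiments have probability $O(\omega^2)$, stationary flows across a cut balance, and mean-zero noise has no first-order effect. Taking $V=0$ also recovers the payoff-based theorem of Marden and Shamma, on which the original proof depends.

The argument also explains the result. Once $m$ exceeds the range of the potential, the sampled algorithm gives every joint action its Gibbs weight as a baseline, up to a factor tending to one. It therefore selects potential maximisers for the same reason as classical log-linear learning.

## References

[1] Ali, M. S., P. Coucheney, and M. Coupechoux (2017). Optimal distributed channel assignment in D2D networks using learning in noisy potential games. arXiv:1701.04577.

[2] Arslan, G., J. R. Marden, and J. S. Shamma (2007). Autonomous vehicle-target assignment: a game theoretical formulation. *Journal of Dynamic Systems, Measurement, and Control*, *129*, 584–596.

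[3] Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior*, *5*, 387–424.

[4] Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.

[5] Leslie, D. S. and J. R. Marden (2011). Equilibrium selection in potential games with noisy rewards. *Proceedings of Network Games, Control and Optimization (NetGCooP)*, 1–4.

[6] Lovász, L. and M. Simonovits (1990). The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *Proceedings of the 31st IEEE Symposium on Foundations of Computer Science*, 346–354.

[7] Maddux, A., R. Ouhamma, and M. Kamgarpour (2024). Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497.

[8] Marden, J. R. and J. S. Shamma (2012). Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation. *Games and Economic Behavior*, *75*, 788–808.

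[9] Marden, J. R., H. P. Young, G. Arslan, and J. S. Shamma (2009). Payoff-based dynamics for multiplayer weakly acyclic games. *SIAM Journal on Control and Optimization*, *48*, 373–396.

[10] Monderer, D. and L. S. Shapley (1996). Potential games. *Games and Economic Behavior*, *14*, 124–143.

[11] O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, *65*, 109–120.

[12] Solan, E. and N. Vieille (2003). Perturbed Markov chains. *Journal of Applied Probability*, *40*, 107–122.

[13] Young, H. P. (1993). The evolution of conventions. *Econometrica*, *61*, 57–84.
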